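# Detection of Approximately Exchangeable Factors in Subfactorial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted probabilistic inference groups factors that coincide up to the order of their arguments. Learnt potentials coincide only approximately, and finding the best order of $n$ arguments then takes $n^{\Omega(n)}$ time under standard assumptions. In this paper, we show that a small loss in accuracy removes this barrier for all inputs. We introduce the *detection by relaxation of approximately exchangeable factors (DRAFT)* algorithm. For any $p$-norm, it finds an order whose error is within a factor $(\log n)^{O(\log\log n)}$ of the optimum, in time $(\log n)^{O(n)}$ times a polynomial in the table size. We also prove that some loss is necessary for the maximum norm. Under Gap-ETH, every constant factor requires $n^{\Omega(n)}$ time, and no algorithm as fast as DRAFT achieves the factor $(\log n)^{1/15}$.

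## 1 Introduction

To lift a factor graph, one has to know which of its factors describe the same function. The arguments of two such factors may be listed in different orders, so comparing them means searching for a permutation. If the potentials are estimated from data, no permutation gives identical tables. We therefore study the problem of finding a permutation that makes two tables with $n$ arguments and $N\ge 2^n$ rows close to each other.

In previous work, Luttermann, Machemer, and Gehrke (2024) give the DEFT algorithm for exact exchangeability. It prunes permutations using buckets, but may still examine $n!$ of them. For Boolean functions, the group-theoretic algorithm of Luks (1999) solves the exact problem in time polynomial in $N$. Both methods rely on exact equality, whereas recent lifted model construction works with tolerances (Luttermann et al. 2025, 2026). The tolerant problem contains subgraph isomorphism, so its exact optimum requires $n^{\Omega(n)}$ time under the exponential time hypothesis (Cygan et al. 2017). Additive approximations are known for graphs (Arora, Frieze, and Kaplan 2002; Dahan et al. 2026) and for functions with small constant-depth circuits (Arvind and Vasudev 2014). For arbitrary tables, we know of no earlier $n^{o(n)}N^{O(1)}$-time algorithm that achieves even a factor $n^{O(1)}$.

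We contribute the DRAFT algorithm, which achieves the factor $(\log n)^{O(\log\log n)}$ without any assumption on the tables or the noise (Theorem 3). For Boolean arguments, it reduces the time from $N^{\Theta(\log\log N)}$ to $N^{O(\log\log\log N)}$. We complement it with a lower bound for the maximum norm, which is the norm used in approximate lifted model construction (Theorem 4). Under Gap-ETH, exhaustive search is optimal up to a constant in the exponent for every constant factor, and the factor of DRAFT is optimal at its running time up to the $O(\log\log n)$ in the exponent.

Section 2 fixes the notation. Section 3 proves two structural theorems, and Section 4 turns them into the algorithm. Section 5 gives the lower bound. The appendices contain the proofs of the lemmas and the implementation details.

## 2 Background

A factor $\phi(R_1,\dots,R_n)$ assigns a positive potential to every *row* in $X=\times_i\mathcal R(R_i)$. Every range $\mathcal R(R_i)$ has at least two values, so $N=|X|\ge2^n$. Let $G$ be the group of range-preserving permutations of the arguments. It acts on rows, and on functions of rows by $(\pi g)(x)=g(\pi^{-1}x)$.

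**Definition 1 (Distance).** A *table* is a function $f\colon X\to\mathbb R^k$. Fix $p\ge 1$, rational or $\infty$, and let $\|f\|$ be the $p$-norm of the list of all entries. The *distance* of two tables is
$$\operatorname{dist}(f,g)=\min_{\pi\in G}\|f-\pi g\|.$$

Input tables have rational entries. Distance zero is exact exchangeability, and the usual tolerant notions are special cases:

- For log-potentials and $p=\infty$, the distance is at most $\log(1+\varepsilon)$ exactly if the factors are $\varepsilon$-equivalent (Luttermann et al. 2025).
- For normalised potentials and $p=1$, it is twice the smallest total variation distance.
- If distinct potentials are encoded by distinct standard basis vectors and $p=1$, it is twice the smallest number of differing rows.

**Example 1.** Let $g$ have value $i$ on the Boolean row in which only $R_i$ is true, and value $0$ elsewhere. Swapping two neighbouring arguments changes $g$ by $1$ in the maximum norm. These swaps generate the reversal, which changes $g$ by $n-1$. Thus, approximate solutions do not form a coset, as exact solutions do.

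Throughout, $\log$ is the binary logarithm, $\ell=\log n$, and $n$ exceeds a sufficiently large absolute constant. For a subset $B$ of a group, $B^r$ is the set of products of $r$ elements of $B$. We call $B$ *symmetric* if $1\in B=B^{-1}$.

**Definition 2 (Alternating Product).** An *alternating product* is a group $H\cong\prod_i\operatorname{Alt}(\Gamma_i)$ with all $|\Gamma_i|\ge5$ and *degree* $\deg H=\sum_i|\Gamma_i|\le n$. The empty product is allowed. We write $K\preceq H$ if $K\le H$ is an alternating product with $\deg K\le\deg H$.

The *natural action* of $H$ is on $\Omega=\bigsqcup_i\Gamma_i$. It may differ from the action of $H$ on arguments, where one alternating group can move several sets of arguments in lockstep.

## 3 Detection of Approximately Exchangeable Factors Using Cosets

DRAFT maintains a coset of an alternating product that should contain an optimal permutation. It computes candidates for small parts of this permutation. We first show that such candidates either generate their part of the group quickly or concentrate on a smaller coset. We then show that quick generation of all small parts controls the entire table.

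### 3.1 Properties of Spread Distributions

**Definition 3 (Spread).** Let $\Phi_w(H)=w\deg H+(\log|H|)/\ell$. A distribution $\mu$ on an alternating product $H$ is *$w$-spread* if
$$\mu(hK)\le 2^{\Phi_w(K)-\Phi_w(H)}\qquad\text{for all }K\preceq H,\ h\in H.$$

We always assume $w\ge w_0=20\log\ell$. Since $\Phi_w$ is additive over direct products, the projection of a $w$-spread distribution to a direct factor is $w$-spread.

To *restrict* a distribution to an event means to condition on it and then multiply from the left by $a_0^{-1}$, for some $a_0$ in the conditional support. If $A$ and $A'$ are the old and the new support, then $A'\subseteq A'^{-1}A'\subseteq A^{-1}A$.

**Proposition 1.** For every distribution $\mu$ on $H$, there is a coset $hK$ with $K\preceq H$ and $\mu(hK)\ge2^{\Phi_w(K)-\Phi_w(H)}$ such that the restriction of $\mu$ to $hK$ is $w$-spread on $K$.

*Proof.* Choose $hK$ to maximise $\mu(hK)2^{-\Phi_w(K)}$. Comparison with $H$ gives the bound. Comparison with the cosets inside $hK$ shows that the restriction is spread. ∎

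A *layer* is the set of all subproducts of a family of disjoint 3-cycles, which we call its *switches*. The following three lemmas refer to the natural action and are proved in Appendix A.

**Lemma 1.** Let $\mu$ be $w$-spread on $H$ with support $A$. Then every orbit $\Gamma$ has more than $2^w$ points. Moreover, there is a random element of $(A^{-1}A)^{\lceil\ell^{10}\rceil}$ that maps any ordered pair of distinct points of any orbit $\Gamma$ to any such pair of $\Gamma$ with probability at least $1/(2|\Gamma|^2)$.

**Lemma 2.** Let $\mu$ be $w$-spread on $H$ with support $A$. Let $B\subseteq H$ be symmetric and contain both $A^{-1}A$ and a layer. Let $H'$ be the product of the groups $\operatorname{Alt}(\Gamma)$ over all orbits with at least $|\Gamma|/(2\ell^8)$ switches. Then $H'\subseteq B^{\ell^{O(1)}}$.

The third lemma is a parallel version of the commutator argument of Bochert (1889).

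**Lemma 3.** Let $\ell^{20}\le m=|\Omega|\le n$, and let $B\subseteq\operatorname{Sym}(\Omega)$ be symmetric. Then one of the following holds.

1. $B^8$ contains a layer with at least $m/\ell^8$ switches.
2. There is a set $U$ of $\lceil m/8\rceil$ points such that every element of $B$ supported in $U$ moves at most $2m/\ell^2$ points.

We also use the following form of Theorem 1.2 of Becker and Chapman (2023). Let $K$ be a finite group, and let $\varphi\colon K\to\operatorname{Sym}(U)$ be a map such that $\varphi(xy)$ and $\varphi(x)\varphi(y)$ always differ on at most $s$ points. Then there are a set $U^+\supseteq U$ with $O(s)$ additional points and a homomorphism $\psi\colon K\to\operatorname{Sym}(U^+)$ such that $\psi(x)$ and $\varphi(x)$ always differ on $O(s)$ points. The constants are absolute.

The next theorem is related to the diameter bounds of Helfgott and Seress (2014) for arbitrary generating sets and of Keevash and Lifshitz (2023) for dense sets.

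**Theorem 1.** There is an $r=\ell^{O(\log\ell)}$ such that the support $A$ of every $w_0$-spread distribution on an alternating product $H$ satisfies $(A^{-1}A)^r=H$.

*Proof.* Let $r(w)$ be the least positive exponent that works for all $w$-spread distributions. For $w\ge\ell$, Lemma 1 forces $H=1$, so $r(w)=1$. It suffices to prove $r(w)\le\ell^{O(1)}r'$, where $r'=r(w')$ and $w'=1.1w$.

Let $\mu$ be $w$-spread on $H\neq1$. Put $m=\deg H$ and $B=(A^{-1}A)^{3r'}$. We first exclude case 2 of Lemma 3. Suppose that it holds, and let $Y=\Omega\setminus U$. We restrict $\mu$ four times.

First, the elements of $H$ that preserve $Y$ and act evenly on it form a subgroup of index at most $2^{m+1}$. Restrict to its heaviest coset.

Second, apply Proposition 1 with $w'$ to the induced distribution on $\operatorname{Alt}(Y)$. After restricting to an event of probability at least $2^{\Phi_{w'}(K_1)-\Phi_{w'}(\operatorname{Alt}(Y))}$, the induced distribution is $w'$-spread on some $K_1\preceq\operatorname{Alt}(Y)$. By the choice of $r'$, every $x\in K_1$ is induced by an element $\varphi(x)\in(A^{-1}A)^{r'}$.

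The element $\varphi(xy)^{-1}\varphi(x)\varphi(y)$ lies in $B$ and is supported in $U$, so it moves at most $2m/\ell^2$ points. The same holds for $\varphi(a|_Y)^{-1}a$ with $a$ in the current support. The theorem of Becker and Chapman therefore gives an injective homomorphism
$$\Psi\colon K_1\to\operatorname{Sym}(Y\sqcup U^+),\qquad \Psi(x)=(x,\psi(x)),$$
such that $a\Psi(a|_Y)^{-1}$ moves $O(m/\ell^2)$ points for every $a$ in the current support. Here, $H$ fixes the additional points.

Third, there are only $2^{O(m/\ell)}\le2^m$ permutations that move so few points. Restrict to the most likely value of $a\Psi(a|_Y)^{-1}$. Any two elements with this value satisfy $a_0^{-1}a=\Psi((a_0^{-1}a)|_Y)$. Hence, the new support lies in $H\cap\Psi(K_1)$.

Fourth, apply Proposition 1 with $w'$ inside $\Psi(K_1)$. An event of probability at least $2^{\Phi_{w'}(K_2)-\Phi_{w'}(K_1)}$ yields a $w'$-spread distribution on some $K_2\preceq\Psi(K_1)$. Its support generates $K_2$, again by the choice of $r'$. Thus $K_2\le H$, and $K_2\preceq H$ because $\deg K_2\le|Y|$.

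We have $\Phi_{w'}(\operatorname{Alt}(Y))\le\frac78(1.1w+1)m$. Multiplying the four probabilities, we find a coset with
$$\log\mu(hK_2)\ge\Phi_w(K_2)-0.97wm-3m-1>\Phi_w(K_2)-\Phi_w(H).$$
This contradicts the assumption that $\mu$ is $w$-spread.

Consequently, case 1 of Lemma 3 holds. The orbits with at least $|\Gamma|/(2\ell^8)$ switches together contain at least $m/(2\ell^8)$ points. By Lemma 2, applied to $B^8$, the corresponding direct factor $H'$ lies in $(A^{-1}A)^{\ell^{O(1)}r'}$. We repeat the argument with the projection of $\mu$ to $H/H'$. After $O(\ell^9)$ repetitions, the quotient is trivial. The word lengths of these repetitions add up, which proves the recurrence. ∎

### 3.2 From Pairs of Components to Entire Tables

Let $H\le G$ be an alternating product. We use a sum-of-squares relaxation (Lasserre 2001) in which the dimension $d_\rho$ of a representation $\rho$ plays the role of the degree. All representations are unitary. Let $M=N^c$ for a sufficiently large absolute constant $c$. Let $\mathcal P$ be the span of the matrix entries of all irreducible representations of $H$ with $d_\rho\le M$.

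**Definition 4 (Pseudo-Distribution).** For $\nu\colon H\to\mathbb R$, write $\tilde{\mathbb E}\,q=\sum_h\nu(h)q(h)$. We call $\nu$ a *pseudo-distribution* if $\tilde{\mathbb E}\,1=1$ and $\tilde{\mathbb E}\,|q|^2\ge0$ for all $q\in\mathcal P$. We put $\hat\nu(\rho)=\tilde{\mathbb E}\,\rho$ and $T_\nu g=\sum_h\nu(h)\,hg$.

**Proposition 2.** Pseudo-distributions are closed under mixtures, under the map $h\mapsto h^{-1}$, and under convolution. They satisfy $\|\hat\nu(\rho)\|_{\mathrm{op}}\le1$ whenever $d_\rho\le M$. The matrix $T_\nu$ is doubly stochastic, so $\|T_\nu g\|\le\|g\|$.

*Proof.* Mixtures are immediate, and $\mathcal P$ is closed under inverting the argument. For convolution, write $q(ab)=\sum_iq_i(a)q_i'(b)$ with $q_i,q_i'\in\mathcal P$. The value of $|q|^2$ under the convolution is then $\sum_{i,j}\tilde{\mathbb E}_1[q_i\bar q_j]\,\tilde{\mathbb E}_2[q_i'\bar q_j']$. This is nonnegative because both matrices are positive semidefinite.

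The norm bound follows from $\tilde{\mathbb E}\,\|u-\rho v\|_2^2\ge0$ for unit vectors $u,v$. Finally, the indicator of $hx=y$ lies in $\mathcal P$ and equals its square, so $T_\nu$ is nonnegative. Its rows and columns sum to one. Hence, it is a mixture of permutation matrices. ∎

For true distributions on powers of quasirandom groups, convolution boosts pairwise uniformity to full uniformity (Gowers and Viola 2019; Derksen, Lee, and Viola 2024). We need an analogue that uses only the positivity in Definition 4. The square-root factorisation in the proof is familiar from inequalities between quantum states (Araki and Yamagami 1981).

**Theorem 2.** Let $H=H_1\times\dots\times H_L$ with $2\le L\le2\ell^2$. Let $\nu$ be a pseudo-distribution whose marginal on $H_i\times H_j$ is uniform for all $i<j$. Then all tables $g$ and all $h\in H$ satisfy
$$\|g-hg\|\le\ell^{O(\log\ell)}\,\|g-T_\nu g\|.$$

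*Proof.* The sum of $1/d_\sigma$ over the irreducible representations of an alternating group is bounded by an absolute constant (Liebeck and Shalev 2004). Nontrivial ones have dimension at least 3, and $H$ has at most $n$ simple factors. Hence, the irreducible representations of $H$ satisfy
$$\sum_{\sigma\ne1}d_\sigma^{-2\ell}\le\bigl(1+O(3^{-2\ell})\bigr)^n-1\le\tfrac14.\tag{1}$$

*Step 1: reducing the number of components.* Let $\rho$ be irreducible and nontrivial on $s\ge3$ of the components $H_i$. Assume $d_\rho^2\le M$, and put $D=\ln d_\rho>1$. Order the $s$ tensor factors of $\rho$ by decreasing dimension. Write $\rho=\alpha\otimes\beta$, where $\alpha$ is the shortest prefix with $\ln d_\alpha\ge(1+1/\ell)D/2$. If $\alpha$ has $s'$ factors, then
$$s'\le\tfrac34s,\qquad \frac{d_\beta}{d_\alpha}\le e^{-D/\ell},\qquad \ln d_\alpha^2\le\Bigl(1+\frac1\ell\Bigr)\Bigl(1+\frac2{s'}\Bigr)D.\tag{2}$$
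The first bound follows from $s'\le\lceil(1+1/\ell)s/2\rceil$. The third is clear for $s'=1$. For $s'\ge2$, it holds because the last factor contributes at most a $1/s'$ fraction of $\ln d_\alpha$.

View unit vectors $u,v$ as $d_\alpha\times d_\beta$ matrices $U,V$. Split their singular value decompositions as $U=U_1U_2$ and $V=V_1V_2$, giving each part the square roots of the singular values. Then
$$\langle u,\rho v\rangle=\operatorname{tr}\bigl[(U_1^*\alpha V_1)(V_2\beta^{\top}U_2^*)\bigr].$$
The Cauchy–Schwarz inequality holds for $\tilde{\mathbb E}$ on $\mathcal P$, so
$$|\langle u,\hat\nu(\rho)v\rangle|^2\le\tilde{\mathbb E}\,\|U_1^*\alpha V_1\|_F^2\cdot\tilde{\mathbb E}\,\|V_2\beta^{\top}U_2^*\|_F^2 .$$
The second squared norm is a matrix coefficient of $\bar\beta\otimes\beta$ between the unit vectors $U_2^*U_2$ and $V_2^*V_2$. Hence, the second factor is at most 1. The first factor equals $\langle U',\hat\nu(\alpha\otimes\bar\alpha)V'\rangle$, where $U'=U_1U_1^*$ and $V'=V_1V_1^*$ have Frobenius norm 1 and rank at most $d_\beta$.

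Let $W$ be the sum of all constituents $\sigma$ of $\alpha\otimes\bar\alpha$ with $\ln d_\sigma\le D/\ell^3$. Each occurs at most $d_\sigma$ times. If $D<\ell^3$, only the trivial one qualifies, and otherwise we apply (1). In both cases, $\dim W\le e^{3D/\ell^2}$.

For an orthonormal basis $(E_i)$ of $W$, Schur's lemma gives $\sum_iE_i^*E_i=(\dim W/d_\alpha)I$. If $\Pi$ is the orthogonal projection onto the range of $U'$, then
$$\sum_i|\langle U',E_i\rangle|^2\le\sum_i\|E_i\Pi\|_F^2\le\frac{d_\beta\dim W}{d_\alpha}\le\theta:=e^{-D/(2\ell)}.$$
The same holds for $V'$. Since $\theta<1$, there are constituents outside $W$. Let $\sigma$ be one that maximises $\lambda=\|\hat\nu(\sigma)\|_{\mathrm{op}}$. Splitting $U'$ and $V'$ along $W$ yields
$$\|\hat\nu(\rho)\|_{\mathrm{op}}^2\le1-(1-\theta)(1-\lambda).$$

Suppose that $\lambda\le d_\sigma^{-\delta}$ with $0<\delta\le1$. Then $\lambda,\theta\le e^{-x}$ for $x=\delta D/\ell^3$. For $x\ge2$, the right-hand side is at most $2e^{-x}\le e^{-x/2}$. For $x<2$, it is at most $1-x/(9\ell)$, because $1-\theta\ge1/(3\ell)$ and $1-\lambda\ge x/3$. Thus,
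$$\|\hat\nu(\sigma)\|_{\mathrm{op}}\le d_\sigma^{-\delta}\quad\Longrightarrow\quad\|\hat\nu(\rho)\|_{\mathrm{op}}\le d_\rho^{-\delta/\ell^5}.\tag{3}$$

*Step 2: iteration.* Start with an irreducible $\rho\neq1$ of dimension at most $N$, and repeatedly pass from $\rho$ to $\sigma$. After $O(\log\ell)$ steps, at most two components remain. The numbers $s'$ decrease geometrically, so their reciprocals sum to at most 4. By (2), all dimensions stay below $N^{2e^8}$, so the assumption $d_\rho^2\le M$ remains valid. The last representation is nontrivial, and hence $\hat\nu$ vanishes on it by pairwise uniformity. Applying (3) backwards gives
$$\|\hat\nu(\rho)\|_{\mathrm{op}}\le d_\rho^{-1/J},\qquad J=\ell^{O(\log\ell)}.$$

*Step 3: mixing on rows.* Let $P$ be the operator that averages over $H$, and let $t=\lceil(2\ell+2)J\rceil$. On an orbit $O\subseteq X$, each irreducible $\rho$ occurs at most $d_\rho$ times. The $\rho$-isotypic part of the indicator of a row therefore has squared Euclidean norm at most $d_\rho^2/|O|$. By (1), all $x,y\in O$ satisfy
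$$\Bigl|T_\nu^t(x,y)-\frac1{|O|}\Bigr|\le\sum_{\rho\ne1}\frac{d_\rho^{2-t/J}}{|O|}\le\frac1{4|O|}.$$
Hence $T_\nu^t=\frac12P+\frac12T'$ with $T'$ doubly stochastic. For $g_0=g-Pg$, this gives $g_0=(g-T_\nu^tg)+\frac12T'g_0$. It follows that $\|g_0\|\le2t\|g-T_\nu g\|$. Finally, $\|g-hg\|\le2\|g_0\|$. ∎

## 4 The DRAFT Algorithm

Algorithm 1 shows one run of DRAFT for a tolerance $\varepsilon>0$. It uses $\Phi=\Phi_{w_0}$, the exponent $r$ of Theorem 1, and a rational $\eta\in(0,\frac12]$ with $\eta(\|f\|+\|g\|)\le\varepsilon$.

For the current coset $\pi H$, a *witness* for $a\in H_{ij}=H_i\times H_j$ is a pseudo-distribution $\nu$ on $H$ whose marginal on $H_{ij}$ is $(1-\eta)\delta_a+\eta\cdot\mathrm{uniform}$. Its *error* is
$$\max\bigl\{\|T_\nu g-\pi^{-1}f\|,\ \|T_\nu^{\top}\pi^{-1}f-g\|\bigr\}.$$

> **Algorithm 1: One run of DRAFT**
>
> **Input:** Tables $f,g$ and a tolerance $\varepsilon$. **Output:** A permutation, or failure.
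>
> 1. Split each class of arguments with equal range into at most $2\ell^2$ blocks of size at most $n/\ell^2$. Let $H$ be the product of the alternating groups on the blocks of size at least 5. Choose $\pi\in G$ uniformly.
> 2. Group the simple factors of $H$ into components $H_1,\dots,H_L$ of degree at most $2n/\ell^2$, with $2\le L\le2\ell^2$. Trivial components are allowed.
> 3. For all $i<j$ and $a\in H_{ij}$, compute a witness whose error is within $\varepsilon$ of the minimum. Put $a$ into $A_{ij}$ if this error is at most $3\varepsilon$.
> 4. If some $A_{ij}$ is empty, fail. If $(A_{ij}^{-1}A_{ij})^r=H_{ij}$ for all $i<j$, return $\pi$.
> 5. Otherwise, take a pair $i<j$ violating this equality. Compute a distribution $q$ on cosets $hK$, with $K\preceq H_{ij}$ proper, such that all $a\in A_{ij}$ satisfy
> $$\sum_{hK\ni a}q(hK)\,2^{\Phi(H_{ij})-\Phi(K)}\ge1.\tag{4}$$
> 6. Sample $hK$ from $q$. Replace $\pi$ by $\pi h$ and $H_{ij}$ by $K$, and go to Line 2.

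We can now prove our main result.

**Theorem 3.** There is a randomised algorithm that, given tables $f$ and $g$ with $n$ arguments, finds with probability at least $1/2$ a permutation $\pi\in G$ with
$$\|f-\pi g\|\le(\log n)^{O(\log\log n)}\cdot\operatorname{dist}(f,g).$$
Its running time is $(\log n)^{O(n)}$ times a polynomial in the input size.

*Proof.* We first check that a run is well defined. A simple subgroup of a direct product embeds into one of the factors. Hence, the simple factors of $H$ always have degree at most $n/\ell^2$, and Line 2 is possible.

In Line 5, Theorem 1 shows that no distribution $\mu$ on $A_{ij}$ is $w_0$-spread on $H_{ij}$. So every such $\mu$ has a coset with $\mu(hK)2^{\Phi(H_{ij})-\Phi(K)}>1$, where $K$ is necessarily proper. By the minimax theorem, $q$ exists. The group $H$ shrinks in every round, so there are at most $\log n!\le n^2$ rounds. Appendix B shows that each takes polynomial time.

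*Every returned permutation is good.* Let $\nu_a$ be the witness for $a\in A_{ij}$. For $a,b\in A_{ij}$, Proposition 2 gives
$$\|T_{\nu_a}^{\top}T_{\nu_b}g-g\|\le6\varepsilon.$$
Write each element of $H_{ij}$ as a product of $r$ terms $a^{-1}b$, and convolve the corresponding witnesses and inverted witnesses. Then average over all elements of $H_{ij}$. The result is a pseudo-distribution that is uniform on $H_{ij}$ and moves $g$ by at most $6r\varepsilon$.

Let $\nu$ be the convolution of these pseudo-distributions over all pairs $i<j$. A uniform marginal stays uniform under convolution, so Theorem 2 applies to $\nu$. Moreover, $\|g-T_\nu g\|\le3L^2r\varepsilon$. Hence $\|g-hg\|\le\ell^{O(\log\ell)}\varepsilon$ for all $h\in H$, and the same bound holds for $\|g-Pg\|$. Since $T_{\nu_a}Pg=Pg$, any one of the witnesses gives
$$\|f-\pi g\|\le\|\pi^{-1}f-T_{\nu_a}g\|+2\|g-Pg\|\le\ell^{O(\log\ell)}\varepsilon.$$

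*A run returns often enough.* Suppose that $\|f-\pi^*g\|\le\varepsilon$. If $\pi^*=\pi h^*$ with $h^*\in H$, then $(1-\eta)\delta_{h^*}+\eta\cdot\mathrm{uniform}$ has error at most $2\varepsilon$. So every $A_{ij}$ contains the projection of $h^*$, and Line 4 does not fail.

Let $Z=2^{-\Phi(H)}$ if $\pi^*\in\pi H$, and $Z=0$ otherwise. By (4), the expectation of $Z$ does not decrease in Line 6. Initially, $[G:H]\le(8\ell^2)^n$ and $\Phi(H)\le(w_0+1)n$, so $\mathbb E Z\ge\ell^{-O(n)}$. As $Z\le1$, a run returns with probability at least $\ell^{-O(n)}$.

Finally, scale the entries to integers. Perform $\ell^{O(n)}$ runs for every power of two $\varepsilon$ between $2^{-n}$ and $2(\|f\|+\|g\|+1)$, and keep the best permutation. If the distance is positive, some $\varepsilon$ lies between the distance and its double. If it is zero, then $\varepsilon=2^{-n}$ yields an error below 1, which must be zero. ∎

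The running time is polynomial as soon as the ranges have $(\log n)^{\Omega(1)}$ values. Applying Theorem 3 with $p=1$ to indicator tables of edge sets gives the following consequence.

**Corollary 1.** The edit distance of two graphs or hypergraphs on $n$ vertices can be approximated within a factor $(\log n)^{O(\log\log n)}$ in randomised time $(\log n)^{O(n)}$.

## 5 A Lower Bound

We assume the randomised *gap exponential time hypothesis (Gap-ETH)* (Dinur 2016; Manurangsi and Raghavendra 2017). By standard linear-size reductions, it takes the following form. Consider constraint graphs with $v$ vertices, none isolated, of bounded degree and over a bounded alphabet. For some $\zeta>0$, it takes time $2^{\Omega(v)}$ to distinguish satisfiable instances from those in which every assignment violates at least a $\zeta$ fraction of the edges.

**Theorem 4.** Assume Gap-ETH, and consider Boolean arguments and $p=\infty$. Approximating $\operatorname{dist}(f,g)$ within any constant factor requires time $n^{\Omega(n)}$. Approximating it within $(\log n)^{1/15}$ requires time $2^{\Omega(n(\log n)^{1/15})}$.

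The tables below are integral. By taking potentials $(1+\varepsilon)^f$ and $(1+\varepsilon)^g$, the theorem carries over to $\varepsilon$-equivalence.

The difficulty is the triangle inequality. A short product of good permutations and their inverses is still fairly good, so the reduction has to decode such products. We decode them to short sums of labels, in the spirit of Dinur (2002). For an integer $1\le C\le(\log v)^{1/15}$, let
$$t=\Bigl\lceil\frac{600C^6}{\zeta}\Bigr\rceil,\qquad \kappa=\Bigl\lfloor\frac{\log v}{48tC}\Bigr\rfloor,\qquad b=2^{\kappa(4C+1)},\qquad k=\frac{\kappa b}4.$$
For large $v$, we have $\kappa\ge9$ and $k^{4t}\le\sqrt v$.

Give every vertex $u$ an independent uniform *address* $y(u)\in[k]^t$. The *view* $(i,c)\in[t]\times[k]$ has *direction* $i$, and its *centres* are the vertices with $y_i(u)=c$. A *label* of a view assigns values to its centres and their neighbours and satisfies all edges at the centres. Two labels are *compatible* if they agree on their common vertices.

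**Lemma 4.** With probability $1-o(1)$, every view has at most $2v/k$ centres and the following holds. Suppose that every view has a list of at most $C$ labels, and that any two views of different directions have compatible labels in their lists. Then some assignment violates less than a $\zeta$ fraction of the edges.

The next lemma stores $\kappa/4$ bits per argument, each of which can be read from a single row. We regard perfect matchings as bijections from the left side to the right side.

**Lemma 5.** In time $2^{O(k)}$, one can construct a bipartite graph with $b$ vertices per side and, for each $c\in[k]$, three objects: a bit $z_c(\sigma)$ defined on perfect matchings, a set $x_c$ of left vertices, and a bit $r_c(x)$ defined on sets of right vertices. They satisfy:

1. The vector $(z_1(\sigma),\dots,z_k(\sigma))$ takes all $2^k$ values.
2. For all odd $q\le C$ and all perfect matchings $\sigma_1,\dots,\sigma_q$,
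$$r_c(\sigma_q\sigma_{q-1}^{-1}\cdots\sigma_1x_c)=z_c(\sigma_1)+\dots+z_c(\sigma_q)\pmod2.$$

*Proof of Theorem 4.* Assume the conclusions of Lemma 4. A label has $s=\Theta(v/k)$ bits. Identify it with a nonzero $\lambda\in\mathbb F_{2^{s+1}}$ and encode it as $(\lambda,\lambda^2,\dots,\lambda^{2C})$. The codewords have $S=2C(s+1)$ bits, and any $2C$ of them are linearly independent. Hence, a word is the sum of at most one set of at most $C$ codewords.

Take $tS$ copies of the graph of Lemma 5, indexed by $[t]\times[S]$. For the view $(i,c)$, a perfect matching of their union *stores* the word formed by the bits $z_c$ in the copies $(i,1),\dots,(i,S)$. A *test* $\tau$ consists of a set $x_\tau$ of left vertices and a set $\Sigma_\tau$ of perfect matchings. There are two kinds:

- For each copy, $x_\tau$ is its left side and $\Sigma_\tau$ contains all perfect matchings.
- For each two views $(i,c)$ and $(i',c')$ with $i\ne i'$, the set $x_\tau$ is the union of the sets $x_c$ in the copies $(i,\cdot)$ and the sets $x_{c'}$ in the copies $(i',\cdot)$. The set $\Sigma_\tau$ contains the matchings that store codewords of compatible labels for these two views.

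For each test, form the graph that joins every set $x$ of left vertices to $\sigma x$ for all $\sigma\in\Sigma_\tau$. Let $d_\tau(x)$ be the distance from $x_\tau$ to $x$ in this graph.

The arguments of $f$ are the left vertices, and those of $g$ are the right vertices. Both tables have $O(\log v)$ further *selector* arguments, which spell the number $\tau$ of a test in binary. We repeat tests to use up all numbers. Both tables are defined by
$$(\tau,x)\mapsto10C\tau+\min\{d_\tau(x),C+1\}.$$

If the instance is satisfiable, Lemma 5 gives a matching $\sigma$ that stores the labels induced by a solution. It lies in every $\Sigma_\tau$. Since $x$ and $\sigma x$ are then always adjacent, $\operatorname{dist}(f,g)\le1$.

Conversely, let $\pi$ map the arguments of $f$ to those of $g$ with error at most $C$. The term $10C\tau$ forces $\pi$ to fix every selector, as one sees from the rows with a single true argument. The row $(\tau,x_\tau)$ then gives $d_\tau(\pi x_\tau)\le C$. Thus,
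$$\pi x_\tau=\sigma_q\sigma_{q-1}^{-1}\cdots\sigma_1x_\tau\quad\text{with }q\le C\text{ odd and }\sigma_1,\dots,\sigma_q\in\Sigma_\tau.$$
By the tests of the first kind, $\pi$ preserves every copy.

Assign to the view $(i,c)$ the word of bits $r_c(\pi x_c)$ in the copies $(i,\cdot)$. Consider a test of the second kind. By Lemma 5, the words of its two views are the sums of the codewords of labels $\lambda_1,\dots,\lambda_q$ and $\lambda_1',\dots,\lambda_q'$, where each $\lambda_j$ is compatible with $\lambda_j'$. Let the list of a view consist of the labels that occur an odd number of times. By the uniqueness of short sums, it does not depend on the test.

Since $q$ is odd, some assignment to the common vertices occurs for an odd number of indices $j$. Both lists contain a label extending it, and these two labels are compatible. By Lemma 4, some assignment violates less than a $\zeta$ fraction of the edges. Hence, negative instances have distance at least $C+1$.

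The tables have $n=tSb+O(\log v)=\Theta(C^{14}v/\log v)$ arguments. They can be built in time $2^{O(n)}=2^{o(v)}$: to decide whether two sets are adjacent, enumerate the matchings of each copy separately, together with all pairs of labels. For constant $C$, we have $v=\Theta(n\log n)$. For $C=\lfloor(\log v)^{1/15}\rfloor$, we have $v=\Theta(n(\log n)^{1/15})$ and $C+1>(\log n)^{1/15}$. Both bounds follow. ∎

## 6 Conclusion

We show that approximately exchangeable factors can be detected in subfactorial time in the worst case, at the price of a slowly growing factor in the tolerance. Under Gap-ETH, no constant factor suffices for this in the maximum norm. DRAFT is a theoretical algorithm with large constants, and we have not implemented it. It remains open whether its factor can be lowered to $(\log n)^{O(1)}$, whether its running time can be made polynomial for Boolean arguments, and whether the lower bound extends to finite $p$.

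## A Missing Proofs

### Proof of Lemma 1

Fix an orbit $\Gamma$ with $\gamma$ points, and draw $a,a'$ independently from $\mu$. By projecting, we may assume $H=\operatorname{Alt}(\Gamma)$. Some element has probability greater than $\gamma^{-\gamma}$, and Definition 3 with $K=1$ bounds this probability by $2^{-w\gamma}$. Hence $\gamma>2^w\ge\ell^{20}$.

*Sets of points.* Let $1\le|S|\le2\gamma/3$. For every $S'$,
$$\Pr[aS=S']\le2^{-2-|S|/(4\ell)}.\tag{5}$$
Indeed, if $|S|\le\ell^2$, the event is covered by $|S|!$ cosets of $\operatorname{Alt}(\Gamma\setminus S)$, each of probability at most $2^{-w|S|}$. Otherwise, it is covered by two cosets of $\operatorname{Alt}(S)\times\operatorname{Alt}(\Gamma\setminus S)$. This subgroup has index at least $2^{|S|/2}$, so each coset has probability at most $2^{-|S|/(2\ell)}$.

It follows that
$$\mathbb E\,|aS\triangle S'|\ge|S|/\ell^3.\tag{6}$$
If $|S|\ge\ell^3/2$, this holds even when $S'$ depends on $a$ and takes at most $n$ values. For if (6) failed, then with probability at least $1/2$ the set $aS$ would be within distance $2|S|/\ell^3$ of a value of $S'$. There are at most $2^{|S|/(4\ell)}$ such sets, which contradicts (5).

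*Sets of pairs.* Let $E\neq\emptyset$ contain at most half of the ordered pairs of distinct points. We claim that
$$\mathbb E\,|aE\triangle a'E|>|E|/\ell^4.\tag{7}$$
Suppose not. Let $E(u)$ be the set of out-neighbours of $u$, let $d(u)=|E(u)|$, and let $\bar d=|E|/\gamma$. Apply (6) to each level set $\{u:d(u)\ge j\}$ or its complement, whichever is smaller, and sum over $j$. This shows that $d$ is within $|E|/\ell$ of its median in the 1-norm. Thus,
$$\sum_u|d(u)-\bar d|\le2|E|/\ell,\tag{8}$$
and the same holds for in-degrees. Fix $E'=a'E$ with $\mathbb E\,|aE\triangle E'|\le|E|/\ell^4$.

Assume first that $\bar d\ge\ell^3$. By (8) and Markov's inequality, some $u$ satisfies both $|d(u)-\bar d|\le\bar d/4$ and $\mathbb E\,|aE(u)\triangle E'(au)|<\bar d/(2\ell^3)$. This contradicts (6) for $S=E(u)$.

Now assume that $\bar d<\ell^3$. Call $e\in E$ *stable* if $\Pr[ae\in E']\ge3/4$. All but $4|E|/\ell^4$ pairs are stable. By (8), any $\gamma/4$ points meet at most $(\frac12+\frac4\ell)|E|$ pairs. So we can greedily choose $2s$ disjoint stable pairs, where $s=\lfloor\gamma/16\rfloor$. With probability at least $1/2$, at least $s$ of them are mapped into $E'$.

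There are at most $4^s\binom{|E|}{s}\le(200\ell^3)^s$ choices for these $s$ pairs and for their set of images. Each choice confines $a$ to two cosets of $\operatorname{Alt}(s)\times\operatorname{Alt}(\gamma-2s)$, where the first factor permutes the pairs. This group has degree $\gamma-s$. The total probability is therefore at most $2(200\ell^32^{-w})^s<1/2$, a contradiction. This proves (7).

The Markov chain $e\mapsto a^{-1}a'e$ is symmetric and positive semidefinite. By (7) and Cheeger's inequality, its spectral gap is at least $1/(8\ell^8)$. After $\lceil\ell^{10}\rceil$ steps, all transition probabilities are within $n^{-3}$ of uniform. The same random word serves all orbits. ∎

### Proof of Lemma 2

Conjugate the layer by $k=\lceil\ell^{10}\rceil$ independent random elements from Lemma 1. All resulting layers lie in $B^{\ell^{O(1)}}$. Draw a triangle on every switch, and consider an orbit $\Gamma$ of $H'$.

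The Laplacian of one conjugate has norm at most 3. By Lemma 1, its expectation is at least $\ell^{-8}I$ on the vectors with sum zero. Let $\mathcal L$ be the sum of the $k$ Laplacians. By the matrix Chernoff bound (Tropp 2012), its least eigenvalue on this space is below $\ell^2/2$ with probability at most $|\Gamma|e^{-\ell^2/24}$. Fix conjugates for which this happens in no orbit of $H'$. The symmetric walk $I-\mathcal L/(3k)$ then has all transition probabilities at least $1/(2|\Gamma|)$ after $t=\lceil\ell^{12}\rceil$ steps.

A *piece* is an even permutation of at most four points of one orbit. Every element of $H'$ is a product of three elements that each consist of disjoint pieces. To see this, write it in each orbit as a product of two involutions. If both are odd, move one transposition from each into a middle factor. It therefore suffices to generate a product of disjoint pieces.

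We route by random walks, as in Broder, Frieze, and Upfal (1994). For each piece, choose a uniform point $z$ of its orbit. Join each point of the piece to $z$ by a $t$-step walk conditioned to end in $z$. The law of each such walk is at most twice the law of an unconditioned one. Hence, each point is visited by the walks of at most $2(t+1)$ pieces in expectation. By the Chernoff bound, we can fix walks for which this number is $O(t)$ at every point.

Choose a switch for each edge of each walk. Every piece obtains a connected family of at most $4t$ switches that covers it. A connected family of 3-cycles generates the alternating group on its $O(t)$ points. Every 3-cycle on these points has word length $O(t^3)$, by conjugating a switch along a path through ordered triples. The same bound thus holds for the piece.

Each family shares points with at most $\ell^{O(1)}$ others. Partition the pieces into $\ell^{O(1)}$ classes with pairwise disjoint families. Within a class, execute all words in parallel. Each position in the words costs one element from each of the $k$ layers. ∎

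### Proof of Lemma 3

Write $B[U]$ for the set of elements of $B$ supported in $U$. Start with $U_0=\emptyset$. As long as possible, choose a nonempty set $I_j$ disjoint from $U_{j-1}$ such that every element of $B^2[U_{j-1}\cup I_j]$ moves at most $|I_j|/\ell^4$ points of $I_j$, and put $U_j=U_{j-1}\cup I_j$. Let $U_*$ be the final set.

Two elements of $B$ that agree outside $U_j$ differ on at most $|I_j|/\ell^4$ points of $I_j$. Specifying an element on the sets $I_j$ from last to first gives
$$|B[U_*]|\le\prod_j m^{2|I_j|/\ell^4}\le2^{m/\ell^2}.$$

Suppose that some set $V$ with $|V|\ge m/2$ has $|B[V]|\le2^{m/\ell^2}$. A uniformly random subset of $V$ contains a given support of more than $2m/\ell^2$ points with probability below $2^{-2m/\ell^2}$. So with positive probability, it contains no such support of an element of $B$ and has at least $m/8$ points. This gives case 2.

Otherwise, $|U_*|<m/2$, and $V=\Omega\setminus U_*$ has $|B[V]|>2^{m/\ell^2}$. By the lemma of Natarajan (1989), a class of functions between $m$-sets with Natarajan dimension $d$ has at most $m^{3d}$ members. So there are a set $I\subseteq V$ with $|I|\ge m/(3\ell^3)$ and points $\alpha_i\ne\beta_i$ in $V$, for $i\in I$, with the following property. For every $T\subseteq I$, some $a_T\in B[V]$ maps $i$ to $\beta_i$ for $i\in T$ and to $\alpha_i$ for $i\in I\setminus T$. All these $2|I|$ points are distinct because each $a_T$ is injective.

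Since the process has stopped, some $b\in B^2[U_*\cup I]$ moves more than $|I|/\ell^4$ points of $I$. Put $b_T=a_Tba_T^{-1}$ and $t_T=\prod_{i\in T}(\alpha_i\,\beta_i)$. On $U_*\cup I$, we have $a_T=t_Ta_\emptyset$. Hence $b_T=t_Tb_\emptyset t_T$. Moreover, $b_\emptyset$ fixes every $\beta_i$.

Among the indices $i$ for which $b_\emptyset$ moves $\alpha_i$, choose at least a third, forming a set $I'$, such that $b_\emptyset\alpha_i\ne\alpha_j$ for all $i,j\in I'$. For all $T\subseteq I'$,
$$b_Tb_\emptyset^{-1}=t_T\cdot b_\emptyset t_Tb_\emptyset^{-1}=\prod_{i\in T}(\alpha_i\ \beta_i)(b_\emptyset\alpha_i\ \beta_i)\in B^8.$$
These elements form a layer with at least $m/(9\ell^7)\ge m/\ell^8$ switches. ∎

### Proof of Lemma 4

The argument adapts the agreement analysis of Dinur and Manurangsi (2018). Orient the edges arbitrarily. The number of edges with a given pair of addresses has mean $\Omega(v^{3/4})$. Since degrees are bounded, its variance is at most a constant times its mean. By Chebyshev's inequality, with probability $1-o(1)$ each of the $k^{2t}\le v^{1/4}$ pairs of addresses occurs on at most a $2k^{-2t}$ fraction of the edges. The bound on the number of centres follows in the same way. From now on, we may treat the addresses of a random edge as uniform, at the cost of a factor 2.

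Choose one label from each list, and call two views *linked* if their chosen labels are compatible. By averaging, we can make at least a $1/(2C^2)$ fraction of all ordered pairs of views linked. Then at least a $1/(4C^2)$ fraction of the views are *rich*, meaning linked to at least a $1/(4C^2)$ fraction of all views.

Choose a view $Q_0$, an edge $(u,u')$, and directions $i,i'$ uniformly and independently. Put $Q=(i,y_i(u))$ and $Q'=(i',y_{i'}(u'))$. A *conflict* occurs if both $Q$ and $Q'$ are linked to $Q_0$ and their labels differ at $u'$. In this case, none of the views $(j,y_j(u'))$ is linked to both.

Fix $Q$ and $Q'$, and let $\beta$ be the fraction of views linked to both. For uniform addresses, the coordinates $y_j(u')$ with $j\ne i'$ are still independent and uniform. So the probability that $Q_0$ is linked to both and no view $(j,y_j(u'))$ is linked to both is at most $\beta e^{1-t\beta}\le1/t$. Thus, a conflict has probability at most $2/t$. Fix a rich $Q_0$ for which it has probability at most $8C^2/t$.

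Call a vertex $u$ *good* if at least $t/(8C^2)$ of the views $(j,y_j(u))$ are linked to $Q_0$. By Chebyshev's inequality, a uniform address fails this with probability at most $16C^2/t$. So at most a $64C^2/t$ fraction of the edges have an end that is not good.

Give each good vertex its value in a random one of these linked views, and give the other vertices arbitrary values. An edge with good ends is violated only if the two chosen views conflict. The expected fraction of violated edges is therefore at most
$$(8C^2)^2\cdot\frac{8C^2}t+\frac{64C^2}t<\zeta.\qquad∎$$

### Proof of Lemma 5

For every prime power $d$ and odd $j\ge3$, Lazebnik and Ustimenko (1995) give an explicit $d$-regular bipartite graph with $d^j$ vertices per side and girth at least $j+5$. Take $d=2^\kappa$ and $j=4C+1$.

Number the edges at each left vertex by $\kappa$-bit strings. A perfect matching then becomes a word of $\kappa b$ bits. By the van der Waerden bound for permanents, there are at least $(d/e)^b>2^{0.82\kappa b}\ge\sum_{i\le k}\binom{\kappa b}{i}$ such words. By the Sauer–Shelah lemma, they shatter some $k$ positions, which we find by exhaustive search. Let $z_1,\dots,z_k$ be the bits in these positions. This gives the first property.

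The bit $z_c(\sigma)$ says whether $\sigma$ uses an edge from a certain set $F$ of edges at a left vertex $u$. The ball of radius $2C$ around $u$ is a tree. Call a vertex of this tree *near* if its path to $u$ avoids $F$. Let $x_c$ be the set of near left vertices. Let $Z$ be the set of right vertices within distance $C$ of $u$, and put
$$r_c(x)=|x\cap Z|+|\{z\in Z:z\text{ is near}\}|\pmod2.$$

The product $\sigma_q\sigma_{q-1}^{-1}\cdots\sigma_1$ moves every left vertex along a walk of length $q$. Together, these walks traverse edges of $F$ exactly $\sum_iz_c(\sigma_i)$ times. Every walk that uses $F$ ends in $Z$, and every walk that ends in $Z$ stays in the tree. Such a walk uses $F$ an odd number of times exactly if one of its ends is near and the other is not. Summing over the walks that end in $Z$ gives the second property. ∎

## B Implementation Details of DRAFT

Each group $H_{ij}$ has at most $2^{4n/\ell}\le N$ elements and can be listed. Lines 4 and 6 therefore take polynomial time.

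**Line 3.** Consider one component $H_i$. The matrix entries of its $d$-dimensional irreducible representations span the $d^{-2}$-eigenspace of convolution with the commutator of two uniform elements. This space thus has a rational basis that is computable in polynomial time.

Tensor products over the components give rational bases of $\mathcal P$ and of the analogous space for $M^2$. The latter contains all products of two functions in $\mathcal P$, and these products can be expanded componentwise. Since $H$ has at most $2^n$ conjugacy classes, both spaces have dimension at most $2^nM^4=N^{O(1)}$.

The variables of the program are the values of $\tilde{\mathbb E}$ on a basis of the span of these products. Every real linear functional on this span extends to some $\nu\colon H\to\mathbb R$. Definition 4 is a semidefinite constraint, the marginal is fixed by linear equations, and the error is convex.

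The feasible set is bounded because $\sum_y|\rho_{xy}|^2=1$. Relative to the linear equations, it has the interior point $(1-\eta)\delta_a+\eta\cdot\mathrm{uniform}$, whose moment matrix dominates $\eta$ times that of the uniform distribution. Hence, the ellipsoid method finds a feasible point with error within $\varepsilon$ of the minimum in polynomial time.

**Line 5.** Every alternating product has $O(\ell)$ generators. To see this, number its simple factors in binary and fix two generators of each. For each bit position and bit value, form two elements that use these generators in the matching factors and the identity elsewhere. Since the factors are perfect, iterated commutators of the resulting subgroups give each individual factor.

We can therefore list all $K\preceq H_{ij}$ by trying $|H_{ij}|^{O(\ell)}=2^{O(n)}$ tuples. Condition (4) is then a linear program of polynomial size. Its coefficients may be irrational, so we satisfy it up to a factor $1-n^{-2}$. Over at most $n^2$ rounds, this lowers the success probability in the proof of Theorem 3 by only a constant factor.
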